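# Spatial-Sign Change Point Inference under Arbitrary Temporal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test for a sparse location change in $n$ observations from $\mathbb R^p$. The noise is conditionally Gaussian given an unknown random temporal covariance matrix shared by the coordinates. No stationarity, mixing or moment condition is imposed, so heavy tails, stochastic volatility, long memory and unit roots may occur together. We replace spatial signs of observations by spatial signs of innovations, computed by regression across coordinates. In finite samples, their null law is free of the temporal covariance and the coordinate scales. The resulting adaptive test has asymptotic level $\alpha$, uniformly over all temporal covariances and all cross-sectional correlation matrices with bounded condition number. If $n/p\to0$, it attains the sharp sparse detection boundary of an oracle that knows the temporal covariance, and hence every radius. If $n/p\to\gamma<1$ and the coordinates are uncorrelated, it attains that boundary multiplied by $1/(1-\gamma)$, and no test does better. We also find the dense boundary up to logarithms, and show that no test has uniform power when $p\le n-2$.

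## 1 Introduction

Panels of asset returns and genomic profiles tend to be both heavy-tailed and serially dependent. Either feature can imitate a structural break. We consider observations

$$X_i=\theta_0+\delta\,\mathbb I(i>\tau)+\epsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,\tag{1.1}$$

and test $H_0:\delta=0$ against $H_1:\delta\ne0$, with $\theta_0$ and $\tau\in\{1,\dots,n-1\}$ unknown.

Most procedures aggregate mean-based cumulative sum (CUSUM) statistics (Jirak, 2015; Wang and Feng, 2023). Liu, Gao and Samworth (2021) found the Gaussian minimax rate, and Li et al. (2023) studied independent heavy-tailed entries. Both papers contain extensions to weak temporal dependence. More recent methods for time series include Bastian et al. (2026) and Wang et al. (2026). The latter single out the estimation of the lag truncation parameter and the long-run variance as a remaining difficulty.

Liu, Feng, Peng and Wang (2025) brought spatial signs and spatial medians to this problem. Their noise is $\epsilon_i=\nu_i\Gamma W_i$, with independent and possibly heavy-tailed radii $\nu_i$. Song, Wen and Feng (2026) proposed a regularized Hotelling version. Liu et al. (2025) leave open how to allow temporal dependence; their stock analysis drops 146 of 486 series because of autocorrelation. They also ask how to use the information in the radii, which spatial signs discard.

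We treat these as a single question. In matrix form their noise is $\mathrm{diag}(\nu_1,\dots,\nu_n)W\Gamma^\top$. We keep $W$ Gaussian and replace the diagonal factor by an arbitrary random one:

$$(\epsilon_1,\dots,\epsilon_n)^\top=K^{1/2}W\Sigma^{1/2}.\tag{1.2}$$

Write $g_k=(\mathbb I(i>k))_{i\le n}$ and $D=\mathrm{diag}(\Sigma)$. An oracle that knows $K$ estimates a change at $k$ by generalized least squares (GLS), with covariance $\sigma_k^2\Sigma$, where

$$\sigma_k^2=\min_{w^\top\mathbf 1=0,\ w^\top g_k=1}w^\top Kw=\Big\{\min_{c\in\mathbb R}\,(g_k-c\mathbf 1)^\top K^{-1}(g_k-c\mathbf 1)\Big\}^{-1}.\tag{1.3}$$

We measure the signal on this oracle's scale, through $\mu=D^{-1/2}\delta/\sigma_\tau$. For $K=I_n$ and $D=I_p$, $\|\mu\|^2$ is the usual energy $\tau(n-\tau)\|\delta\|^2/n$. Our contributions are the following.

**(i) Validity.** We construct statistics whose null law at each candidate location is exactly free of $K$ and $D$. They can be calibrated without knowing the cross-sectional correlations, even when $n$ is proportional to $p$ and $K$ cannot be estimated consistently.

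**(ii) The detection boundary.** Let $n/p\to\gamma\in[0,1)$, with $n\ge2\lceil\log^2p\rceil+2$, and let $\delta$ have at most $s$ nonzero entries. One test, which does not use $s$, attains the following minimax boundaries.

| Sparsity | Boundary for $\Vert\mu\Vert^2$ |
|---|---|
| $s=1$ | $2\log(np)/(1-\gamma)$ |
| $s=p^{1-\beta}$, $1/2<\beta<1$ | $2\varrho(\beta)\,s\log p/(1-\gamma)$ |
| $\sqrt p\le s\le p/\log^5p$ | $s^{1/2}p^{1/4}$, up to a factor $\log^4p$ |

Here $\varrho$ is the function of Ingster (1997) and Donoho and Jin (2004): $\varrho(\beta)=\beta-1/2$ for $\beta\le3/4$, and $\varrho(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. The constants in the first two rows are exact if $\gamma=0$ or the coordinates are uncorrelated. In the remaining case, the upper and lower bounds differ by a constant factor. If $s=p$ or $p\le n-2$, no signal strength suffices.

**(iii) The price of dependence.** When $\tau$ and $\Sigma$ are known, the problem is asymptotically minimax equivalent, over the range of signals relevant to sparse detection, to the oracle's Gaussian shift with its information multiplied by $(p-n+2)/p$.

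Several ingredients have precedents. Kiefer (1980) estimated an unrestricted temporal covariance from the cross-section of a short panel. Efron (2009), Allen and Tibshirani (2012) and Hornstein et al. (2019) studied means of matrix-variate data with dependent rows; the last paper uses GLS with a sparse precision estimate. In adaptive array processing, Reed, Mallett and Brennan (1974) found the beta-distributed loss caused by inserting a sample covariance into a linear filter, and Kelly (1986) gave a covariance-free test using signal-free training data. Our factor $1-\gamma$ is the analogue of that loss. Here the affected coordinates and the change time are unknown, the coordinates may be correlated, and the factor is shown to bind every test. Our reduced problem resembles sparse regression detection (Ingster, Tsybakov and Verzelen, 2010). Its dense rate is the one found by Carpentier and Verzelen (2019) for a Gaussian vector with unknown variance.

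Section 2 constructs the innovation signs. Sections 3 and 4 define the component tests, and Section 5 combines them. Section 6 establishes optimality, and Section 7 discusses limitations. All proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_0$ counts nonzero entries, and $e_j$ is a coordinate vector. The spatial sign is $U(x)=x/\|x\|$. The $n\times p$ data matrix is $X$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(p^{-A})$ for every $A>0$. Limits are taken as $p\to\infty$ and are uniform over the parameters allowed in each statement.

## 2 Preliminary

**Assumption 1.** In (1.2), $W$ has independent $N(0,1)$ entries, $\Sigma$ is deterministic and positive definite, and $K$ is an almost surely positive definite random matrix independent of $W$.

**Assumption 2.** The correlation matrix $R=D^{-1/2}\Sigma D^{-1/2}$ satisfies $\lambda_{\max}(R)/\lambda_{\min}(R)\le\kappa$ for a constant $\kappa$.

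**Remark 1.** Assumption 1 covers $\epsilon_i=\sum_tA_{it}\Gamma W_t$ for any random coefficients independent of the Gaussian vectors $W_t$, provided $K=AA^\top$ is finite and nonsingular. Examples include multivariate $t$ noise with any degrees of freedom, dependent radii, and autoregressive, fractional or integrated filters of these. Latent factors with arbitrary paths $F$ and independent $N(0,\Sigma)$ loading vectors simply add $FF^\top$ to $K$. Assumption 2 is implied by Assumption 7 of Liu et al. (2025). It leaves $D$ unrestricted, and our test does not use $\kappa$.

We condition on $K$ throughout. All bounds are uniform in $K$, so they can be integrated over its law.

A *scheme* assigns to each candidate location $k$ a deterministic $m\times n$ matrix $C_k$ of rank $m$ such that

$$C_k\mathbf 1=0,\qquad C_kg_k=e_m.$$

A change at $k$ therefore affects only the last row of $C_kX$. Our default is the *full scheme*. It has $m=n-1$, and the rows of $C_kX$ are all the increments $X_{i+1}-X_i$, with the $k$th placed last. For any other scheme, $\sigma_k$ and $\mu$ are defined by restricting $w$ in (1.3) to the row space of $C_k$. Power statements assume that $\tau$ is a candidate.

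Put $\ell=\lceil\log^2p\rceil$.

**Assumption 3.** $m\ge2\ell+1$, $m/p\to\gamma\in[0,1)$, and $\log n=O(\log p)$.

For each $k$, let $Y=C_kX$ have rows $Y_1,\dots,Y_m$, and carry out three steps.

1. *Scales.* Let $y_1,\dots,y_p\in\mathbb R^\ell$ be the columns of the first $\ell$ rows of $Y$. Let $\hat V$ minimize $\sum_j\log(y_j^\top Vy_j)$ over positive definite $V$ with $\det V=1$. Set $\hat D=\mathrm{diag}(y_j^\top\hat Vy_j)_{j\le p}$.
2. *Innovation signs.* Apply the Gram–Schmidt procedure to $\hat D^{-1/2}Y_1,\dots,\hat D^{-1/2}Y_m$, obtaining $U_1,\dots,U_m$. Thus $U_i$ is the spatial sign of the residual of rescaled row $i$ on the preceding rows.
3. *Studentization.* Set
$$T_j(k)=U_{m,j}\Big/\Big(\frac1\ell\sum_{i=m-\ell}^{m-1}U_{i,j}^2\Big)^{1/2},\qquad j=1,\dots,p.$$

The matrix $\hat V^{-1}$ is the shape estimator of Tyler (1987), with time and coordinates interchanged. It exists and is unique for $p>\ell$ points in general position (Kent and Tyler, 1988), hence almost surely here. Step 1 plays the role of the diagonal standardization of Feng, Zou and Wang (2016).

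**Theorem 1.** *Suppose Assumption 1 holds and $2\ell+1\le m\le p$. Under $H_0$, or under $H_1$ with $\tau=k$, the vector $T(k)$ has the law obtained by applying Steps 1–3 to*

$$Z+e_m\mu^\top,\tag{2.1}$$

*where the rows $Z_1,\dots,Z_m$ of $Z$ are independent $N(0,R)$. In particular, its null law does not depend on $\theta_0$, $K$ or $D$.*

**Remark 2.** If $R$ is known, null quantiles from (2.1) and a Bonferroni correction over $k$ give finite-sample level $\alpha$ for every $K$. If $R$ is unknown, the regression distorts the coordinate variances in a way that depends on $R$. Step 3 corrects for this, because the preceding $\ell$ signs act as null replicates of $U_m$ with almost the same distortion.

## 3 Max-$L_\infty$-type test

Let $\pi(x)=\mathbb P(|t_\ell|>x)$, where $t_\ell$ has Student's distribution with $\ell$ degrees of freedom. For fixed $\alpha\in(0,1)$, define $x_\alpha$ by $\pi(x_\alpha)=\alpha/(np)$, and set

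$$M_{n,p}=\max_k\max_j|T_j(k)|.$$

Our power bounds involve the efficiency

$$\mathcal E=\max\big\{(1-\gamma)\kappa^{-4},\ (1-\kappa\sqrt\gamma)_+^2\big\}.$$

Note that $\mathcal E=1-\gamma$ whenever $\kappa=1$ or $\gamma=0$.

**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) Under $H_0$, $\mathbb P(M_{n,p}>x_\alpha)\le\alpha+o(1)$.*

*(ii) If $\|\delta\|_0\le s\le p/\log^5p$ and $\mathcal E\|\mu\|^2\ge(2+\varepsilon)s\log(np)$ for a fixed $\varepsilon>0$, then $\mathbb P(M_{n,p}>x_\alpha)\to1$.*

## 4 Higher-criticism-type and max-$L_4$-type tests

An $L_2$ statistic cannot be used, since an innovation sign has norm one. Theorem 6(iv) shows that this reflects the problem itself: a dense Gaussian change is indistinguishable from a different $K$. Many small changes must instead be detected through the shape of the empirical distribution of the $T_j(k)$.

Let $N_k(x)=\#\{j:|T_j(k)|>x\}$ and $\mathcal X=\{\sqrt i:i\in\mathbb N,\ \sqrt{\log p}\le i\le2\log p\}$. Following Donoho and Jin (2004) and Carpentier and Verzelen (2019), respectively, define

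$$HC_{n,p}=\max_k\max_{x\in\mathcal X}\frac{N_k(x)-p\pi(x)}{\sqrt{p\pi(x)}+\log p},$$

$$Q_{n,p}=\max_k\sqrt p\left\{\frac{\ell-4}{\ell-2}\cdot\frac{p\sum_jT_j(k)^4}{\big(\sum_jT_j(k)^2\big)^2}-3\right\}.$$

**Theorem 3.** *Under Assumptions 1–3 and $H_0$, w.o.p. $HC_{n,p}\le\log p$ and $Q_{n,p}\le\log^6p$.*

## 5 Adaptive strategy

The last two statistics use up no asymptotic level, as in the power enhancement principle of Fan, Liao and Yao (2015). We therefore take

$$\phi=\mathbb I\big\{M_{n,p}>x_\alpha\ \text{ or }\ HC_{n,p}>\log p\ \text{ or }\ Q_{n,p}>\log^6p\big\}.$$

**Theorem 4.** *Under Assumptions 1–3, $\phi$ has size at most $\alpha+o(1)$ and is consistent under the condition of Theorem 2(ii). Moreover, $\phi=1$ w.o.p. in each of the following cases.*

*(i) $\|\delta\|_0\le s=p^{1-\beta}$ and $\mathcal E\|\mu\|^2\ge2rs\log p$, for fixed $\beta\in(1/2,1)$ and $r>\varrho(\beta)$.*

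*(ii) $\|\delta\|_0\le s\le p/\log^5p$ and $\|\mu\|^2\ge s^{1/2}p^{1/4}\log^4p$.*

The theorem needs no boundary removal and no upper bound on the size of the change.

**Remark 3 (radius information).** Let $\epsilon_0=0$ and $\epsilon_i=\varphi\epsilon_{i-1}+\nu_i\Gamma W_i$. By (1.3),

$$\sigma_\tau^{-2}=\min_c\Big[\frac{c^2}{\nu_1^2}+\frac{(1-c+\varphi c)^2}{\nu_{\tau+1}^2}+(1-\varphi)^2\Big\{c^2\sum_{i=2}^\tau\nu_i^{-2}+(1-c)^2\sum_{i=\tau+2}^n\nu_i^{-2}\Big\}\Big].$$

For a random walk this equals $\nu_{\tau+1}^{-2}$. Now fix $\varphi\ne1$, let the radii be i.i.d. with $\mathbb E\nu^{-2}<\infty$, and let $\tau\wedge(n-\tau)\to\infty$. The law of large numbers gives

$$\sigma_\tau^{-2}=\{1+o_p(1)\}(1-\varphi)^2\,\mathbb E(\nu^{-2})\,\frac{\tau(n-\tau)}n.$$

When $\varphi=0$, the Bahadur representation used by Liu et al. (2025) gives the spatial median the factor $(\mathbb E\nu^{-1})^2\le\mathbb E(\nu^{-2})$. So for $\gamma=0$ the full scheme recovers the gain of inverse-norm weighting (Feng, Liu and Ma, 2021). It keeps this gain when the radii are hidden by an unknown filter.

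**Remark 4 (long series).** If $n\ge p$, take $m=2\ell+1$. Let the last row of $C_kX$ be $\bar X_{(k+1):n}-\bar X_{1:k}$, and let the other rows be increments other than the $k$th. Then $\mathcal E=1$, and $\sigma_k^2$ is at most the true variance factor of the CUSUM contrast. Theorem 4 applies without any long-run variance estimate.

The test can also be inverted. Let $\phi^{(-k)}$ be computed from the full scheme after deleting the $k$th increment and the candidate $k$. Put $\mathcal C=\{k:\phi^{(-k)}=0\}$ and

$$\sigma_{\tau|k}^{-2}=\min_{c,c'}\,(g_\tau-c\mathbf 1-c'g_k)^\top K^{-1}(g_\tau-c\mathbf 1-c'g_k).$$

**Corollary 1.** *Suppose Assumptions 1–3 hold with $m=n-2$. Then $\mathbb P(\tau\in\mathcal C)\ge1-\alpha-o(1)$ for every $\delta$. Also, w.o.p. $\mathcal C$ contains no $k\ne\tau$ for which $D^{-1/2}\delta/\sigma_{\tau|k}$, in place of $\mu$, satisfies (i) or (ii) of Theorem 4.*

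For example, if $K=I_n$ and $k>\tau$, then $\sigma_{\tau|k}^{-2}=(k-\tau)\tau/k$.

## 6 Optimality

In this section $\sigma_\tau$ is the unrestricted quantity (1.3). We first isolate the cost of not knowing $K$. Set $d=p-n+2$ and $\vartheta=\Sigma^{-1/2}\delta/\sigma_\tau$. The oracle's standardized estimate has law $N(\vartheta,I_p)$.

**Theorem 5.** *Suppose Assumption 1 holds, $3\le n\le p$, and $\tau$ and $\Sigma$ are known. Let $\Theta\subset\{\vartheta:d\|\vartheta\|^2/p\le\Psi\}$. Consider any decision problem whose loss lies in $[0,1]$ and depends on $(\theta_0,K,\delta)$ only through $\vartheta\in\Theta$. Its minimax risk over randomized rules differs from the minimax risk in the experiment*

$$\big\{N(\sqrt{d/p}\,\vartheta,\ I_p):\vartheta\in\Theta\big\}$$

*by at most $C(1+\Psi)/\sqrt d$, where $C$ is universal.*

For the lower bounds we take $\Sigma=I_p$ to be known, which can only make testing easier. Let $\Theta_0$ contain all null parameters $(\theta_0,K)$. Let $\Theta_1(s,\rho)$ contain all $(\theta_0,K,\tau,\delta)$ with $\|\delta\|_0\le s$ and $\|\mu\|\ge\rho$. Call $(s,\rho)$ *undetectable* if every sequence of tests $\phi'$ satisfies

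$$\inf_{\Theta_1(s,\rho)}\mathbb E\phi'\le\sup_{\Theta_0}\mathbb E\phi'+o(1).$$

**Theorem 6.** *The pair $(s,\rho)$ is undetectable in each of the following cases. In (i) and (ii), $n\to\infty$ and $n/p\to\gamma\in[0,1)$.*

*(i) $s=1$ and $(1-\gamma)\rho^2\le(2-\varepsilon)\log(np)$, for fixed $\varepsilon\in(0,2)$.*

*(ii) $s=p^{1-\beta}$ and $(1-\gamma)\rho^2\le2rs\log p$, for fixed $\beta\in(1/2,1)$ and $r<\varrho(\beta)$.*

*(iii) $\sqrt p\le s\le p$ and $\rho^2=o(s^{1/2}p^{1/4})$.*

*(iv) $\rho$ is arbitrary, and either $s=p$, or $s\ge1$ and $p\le n-2$.*

Theorems 2, 4 and 6 together give the table in Section 1.

## 7 Concluding remarks

A large cross-section can take the place of assumptions on the time series. For polynomially sparse changes, ignorance of the radii and of the entire temporal dependence costs nothing to first order when $n=o(p)$. With uncorrelated coordinates, it costs exactly $1/(1-\gamma)$ in the proportional regime.

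The results have limits. We take $W$ Gaussian, whereas Liu et al. (2025) allow symmetric sub-exponential entries. The coordinates also share one $K$. Some restriction of this kind is necessary, since otherwise a change of Gaussian size in one coordinate would itself be a null model. When $\gamma>0$ and $\kappa>1$, our bounds differ by a factor of at most $\kappa^4$, and the exact constant remains open. For data known to be independent, $L_2$ tests detect dense changes that no test valid for all $K$ can detect. Finally, the thresholds in Section 4 were chosen for the proofs, and we have not studied finite-sample power numerically.

## Appendix: Proofs

Write $L=\log p$. Positive constants $c,C$ depend only on the fixed constants in the statement being proved. External results are collected in Section A.6.

Lemma S6 with $x=L^{3/2}$ gives, w.o.p.,

$$\chi^2_\ell/\ell=1+O(L^{-1/4}).\tag{S1}$$

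Let $\mathcal V$ be a uniformly distributed $q$-dimensional subspace of $\mathbb R^p$, and let $v$ be a fixed unit vector. Then $\mathrm{dist}^2(v,\mathcal V)$ has the law of $\chi^2_{p-q}/(\chi^2_{p-q}+\chi^2_q)$. Hence, w.o.p.,

$$\mathrm{dist}^2(v,\mathcal V)=1-q/p+O(L/\sqrt p).\tag{S2}$$

Let $t_\ell(b)$ be a Student variable with noncentrality $b$. The probability $\mathbb P(|t_\ell(b)|>x)$ is nondecreasing in $|b|$. By (S1) and Gaussian tail bounds,

$$\log\mathbb P(|t_\ell(b)|>x)=-\{1+o(1)\}(x-b)^2/2\tag{S3}$$

whenever $x\to\infty$, $x^2=O(L)$ and $0\le b\le(1-c)x$. In particular, $x_\alpha^2\sim2\log(np)$.

The logarithm of the $t_\ell$ density is $\sqrt\ell$-Lipschitz. So for $\eta_p=O(L^2/\sqrt p)$ and $x\ge1$,

$$\pi(x\pm\eta_p)=\pi(x)\{1+O(L^3/\sqrt p)\}.\tag{S4}$$

### A.1 Proof of main lemmas

In this subsection Assumptions 2 and 3 hold, and Steps 1–3 are applied to the matrix (2.1).

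**Lemma S1.** *W.o.p., $\|\hat D/\ell-I_p\|=o(1)$.*

*Proof.* The columns $z_j$ of the first $\ell$ rows are standard Gaussian vectors with cross-covariances $R_{jj'}I_\ell$. Let $u_j=U(z_j)$. Apply Lemma S7 to each monomial of degree two or four in the entries of $u_j$. W.o.p., all their averages over $j$ are within $L/\sqrt p$ of their expectations.

Every admissible $V$ can be written as $e^{tS}$, with $t\ge0$ and $S$ symmetric, $\mathrm{tr}\,S=0$, $\mathrm{tr}\,S^2=1$. Up to an additive constant, the objective divided by $p$ is

$$f(t)=p^{-1}\sum_j\log(u_j^\top e^{tS}u_j).$$

For $u$ uniform on the sphere, $\mathbb Eu^\top Su=0$ and $\mathbb E\{u^\top S^2u-(u^\top Su)^2\}=1/(\ell+2)$. Therefore, uniformly in $S$,

$$|f'(0)|\le\ell L/\sqrt p,\qquad f''(0)\ge\frac1{\ell+2}-\frac{2\ell^2L}{\sqrt p}\ge\frac1{2\ell}.$$

The second derivative of each summand is a variance of the eigenvalues of $S$ under an exponentially tilted law. This is the geodesic convexity described by Wiesel (2012). The tilted law has density at least $e^{-2t}$ with respect to the law at $t=0$, so $f''(t)\ge e^{-2t}f''(0)$.

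It follows that $f'(t)>0$ for all $t>15\ell^2L/\sqrt p$. Hence $\|\hat V-I_\ell\|=o(1)$. Applying (S1) to each $\|z_j\|^2$ completes the proof. ∎

Put $q=m-\ell-1\ge\ell$, $\mathcal F=\sigma(Z_1,\dots,Z_q)$ and $\Lambda=(\hat D/\ell)^{-1/2}$. Let $P$ project onto the orthogonal complement of $\mathrm{span}(\Lambda Z_1,\dots,\Lambda Z_q)$. Define the $\mathcal F$-measurable quantities

$$\Omega=P\Lambda R\Lambda P,\qquad\omega_j^2=\Omega_{jj},\qquad a=P\Lambda\mu,\qquad b_j=a_j/\omega_j.$$

Let $\mathcal A$ be the support of $\mu$.

**Lemma S2.** *W.o.p., $\|\Omega\|\le C$, $\min_j\omega_j\ge c$, $\|a\|\le2\|\mu\|$, and*

$$\sum_{j\in\mathcal A}b_j^2\ge\{\mathcal E-o(1)\}\|\mu\|^2.$$

*Proof.* Let $\mathcal S=\mathrm{span}(Z_1,\dots,Z_q)$. Then $\mathcal S=R^{1/2}\mathcal V$ and $\mathcal S^\perp=R^{-1/2}\mathcal V^\perp$, with $\mathcal V$ uniform. The quantity $\mathrm{dist}^2(v,\mathcal S)$ lies between $\lambda_{\min}(R)$ and $\lambda_{\max}(R)$ times $\mathrm{dist}^2(R^{-1/2}v,\mathcal V)$. The analogous bound, with $R^{-1}$ in place of $R$, holds for $\mathcal S^\perp$.

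For every unit vector $v$, approximating $v$ by $\Lambda$ times its projection on $\mathcal S$ gives

$$\mathrm{dist}(v,\Lambda\mathcal S)\le\mathrm{dist}(v,\mathcal S)+\|\Lambda-I\|.$$

The reverse inequality holds with $\|\Lambda^{-1}-I\|$. By (S2) and Lemma S1, w.o.p.

$$\frac{1-\gamma}\kappa-o(1)\le\|Pv\|^2\le\kappa(1-\gamma)+o(1),\qquad\|(I-P)v\|^2\le\kappa\gamma+o(1),$$

simultaneously for $v=e_1,\dots,e_p$ and, if $\mu\ne0$, for $v=U(\mu)$.

The spectrum of $R$ lies in $[1/\kappa,\kappa]$, and $\|R^{1/2}e_j\|=1$. Since $\omega_j=\|R^{1/2}Pe_j\|+o(1)$,

$$\frac{\sqrt{1-\gamma}}\kappa-o(1)\le\omega_j\le\min\{\kappa\sqrt{1-\gamma},\ 1+\kappa\sqrt\gamma\}+o(1).$$

For $\mu\neq0$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_{j\in\mathcal A}a_j^2\Big)^{1/2}\ge U(\mu)^\top P\Lambda\mu\ge\Big[\max\Big\{\frac{1-\gamma}\kappa,\ 1-\kappa\gamma\Big\}-o(1)\Big]\|\mu\|.$$

Divide by the upper bound on $\omega_j$, and use $1-\kappa\gamma\ge(1-\kappa\sqrt\gamma)(1+\kappa\sqrt\gamma)$. The bounds on $\|\Omega\|$ and $\|a\|$ follow from Lemma S1. ∎

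From now on we condition on $\mathcal F$ and work on the event of Lemma S2. The vectors $G_i=P\Lambda Z_{q+i}$, $i\le\ell+1$, are independent $N(0,\Omega)$. Put $\zeta_{j,i}=G_{i,j}/\omega_j$ and

$$T_j^0=\frac{b_j+\zeta_{j,\ell+1}}{\big(\ell^{-1}\sum_{i\le\ell}\zeta_{j,i}^2\big)^{1/2}}\sim t_\ell(b_j).$$

The correlation matrix of $\Omega$ has bounded norm. Thus Lemma S7 applies to the vectors $\zeta_j\in\mathbb R^{\ell+1}$, and so to bounded functions of the $T_j^0$. Also, w.o.p., for all $j$,

$$|T_j^0|=\{1+o(1)\}|b_j+\zeta_{j,\ell+1}|,\qquad|\zeta_{j,\ell+1}|\le L.\tag{S5}$$

**Lemma S3.** *Let $c_0=(1+\|a\|^2/\mathrm{tr}\,\Omega)^{-1/2}$. W.o.p., uniformly in $j$,*

$$T_j=\{1+O(L/\sqrt p)\}\,c_0T_j^0+O(L^2/\sqrt p).$$

*Proof.* Write $\varsigma=\mathrm{tr}\,\Omega\asymp p$ and $\xi=G_{\ell+1}+a$. Let $G$ have rows $G_1,\dots,G_\ell$ and columns $h_j$. Set $\Pi=G^\top(GG^\top)^{-1}G$.

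The signs $U_{m-\ell},\dots,U_{m-1}$ form an orthonormal basis of the row space of $G$, and $U_m=U(\xi-\Pi\xi)$. Hence

$$T_j=\frac{\xi_j-(\Pi\xi)_j}{\|\xi-\Pi\xi\|\,(\Pi_{jj}/\ell)^{1/2}},\qquad T_j^0=\frac{\sqrt\ell\,\xi_j}{\|h_j\|}.$$

For a unit vector $v\in\mathbb R^\ell$, $G^\top v\sim N(0,\Omega)$. Apply Lemma S6 with $x=4\ell$ on a $1/4$-net of size at most $9^\ell$. This gives, w.o.p.,

$$\|GG^\top/\varsigma-I_\ell\|\le CL/\sqrt p.$$

By (S1), $\|h_j\|^2\asymp\ell$. Given $\xi$, we have $G\xi\sim N(0,\xi^\top\Omega\xi\,I_\ell)$, so $\|G\xi\|^2\le C\ell\|\xi\|^2$ w.o.p. Consequently

$$\Pi_{jj}=\frac{\|h_j\|^2}\varsigma\{1+O(L/\sqrt p)\},\qquad|(\Pi\xi)_j|\le\frac{C\ell\|\xi\|}p,\qquad\|\Pi\xi\|^2\le\frac{C\ell\|\xi\|^2}p.$$

Finally, w.o.p. $|\|G_{\ell+1}\|^2-\varsigma|\le CL\sqrt p$ and $|a^\top G_{\ell+1}|\le CL\|a\|$. Thus $\|\xi\|^2=(\varsigma+\|a\|^2)\{1+O(L/\sqrt p)\}$. Substituting these bounds into the formula for $T_j$ proves the claim. ∎

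**Lemma S4.** *Suppose $|\mathcal A|\le s\le p/L^5$. Put $b^*=\max_j|b_j|$ and $\bar b_r=p^{-1}\sum_jb_j^r$.*

*(a) If $b^*>4L$, then w.o.p. $\max_j|T_j|>x_\alpha$.*

*(b) If $b^*\le4L$, then $\|a\|^2\le CsL^2$ and $c_0\to1$. Moreover, w.o.p. $\max_j|T_j/c_0-T_j^0|\le CL^2/\sqrt p$ and*

$$\frac{\ell-4}{\ell-2}\cdot\frac{p\sum_jT_j^4}{(\sum_jT_j^2)^2}-3=\frac{\bar b_4-3\bar b_2^2}{(1+\bar b_2)^2}+O(L^5/\sqrt p).\tag{S6}$$

*Proof.* Lemma S2 gives $\|a\|^2\le4\|\mu\|^2\le Cs(b^*)^2$.

(a) At an index attaining $b^*$, (S5) gives $|T_j^0|\ge b^*/2$. By Lemma S3,

$$|T_j|\ge\frac{cb^*}{\{1+Cs(b^*)^2/p\}^{1/2}}-o(1)\ge c\min(L,\sqrt{p/s})=cL.$$

This exceeds $x_\alpha=O(\sqrt L)$.

(b) The first two claims follow from the bound on $\|a\|^2$. By (S5), w.o.p. $\max_j|T_j^0|\le6L$, so Lemma S3 gives the third.

For $r=2,4$, apply Lemma S7 to $\min(|T_j^0|,6L)^r$. Truncation changes each mean by $O(p^{-1})$, by the Cauchy–Schwarz inequality and $\mathbb E|T_j^0|^8\le CL^8$. Hence, w.o.p.,

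$$p^{-1}\sum_j(T_j/c_0)^r=p^{-1}\sum_j\mathbb E(T_j^0)^r+O(L^5/\sqrt p).$$

The two averaged moments are

$$\frac{\ell(1+\bar b_2)}{\ell-2}\qquad\text{and}\qquad\frac{\ell^2(3+6\bar b_2+\bar b_4)}{(\ell-2)(\ell-4)}.$$

Here $\bar b_2\le C\|a\|^2/p\le C/L^3$ and $\bar b_4\le16L^2\bar b_2\le C/L$. Taking the ratio gives (S6). ∎

### A.2 Proof of Theorem 1

Let $BB^\top=C_kKC_k^\top$, with $B$ lower triangular and with positive diagonal. The Schur complement formula gives

$$B_{mm}^2=\min_{v_m=1}v^\top C_kKC_k^\top v=\sigma_k^2.$$

Since $Be_m=\sigma_ke_m$, we have $Y=B(Z+e_m\mu^\top)D^{1/2}$, with $Z$ as in (2.1).

Let $B_0$ be the leading $\ell\times\ell$ block of $B$. Then $y_j=D_{jj}^{1/2}B_0z_j$. Under the bijection $V\mapsto B_0^\top VB_0/(\det B_0)^{2/\ell}$, the objectives for $(y_j)$ and $(z_j)$ differ by a constant. Thus $\hat D(Y)=c_BD\hat D(Z)$, where $c_B=(\det B_0)^{2/\ell}$, and

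$$Y\hat D(Y)^{-1/2}=c_B^{-1/2}B\,(Z+e_m\mu^\top)\hat D(Z)^{-1/2}.$$

Left multiplication by a lower triangular matrix with positive diagonal does not change the Gram–Schmidt vectors. ∎

### A.3 Proofs of Theorems 2–4 and Corollary 1

**Null behavior.** Fix $k$. By Theorem 1 we may use (2.1) with $\mu=0$, so that $b=0$ and $c_0=1$. Lemma S4(b) gives $\max_j|T_j-T_j^0|\le\eta_p=CL^2/\sqrt p$ w.o.p. Since $\log n=O(L)$, events holding w.o.p. may be intersected over $k$. By (S4),

$$\mathbb P(M_{n,p}>x_\alpha)\le np\,\pi(x_\alpha-\eta_p)+o(1)=\alpha+o(1).$$

For $x\in\mathcal X$, Lemma S7 and (S4) give, w.o.p.,

$$N_k(x)-p\pi(x)\le CL^3\sqrt p\,\pi(x)+C\{L^{3/4}\sqrt{p\pi(x)}+L^{3/2}\}.$$

By (S3), $L^3\sqrt{\pi(x)}\le L^3\sqrt{\pi(L^{1/4})}\to0$. So $HC_{n,p}\le CL^{3/4}$. Also, (S6) gives $Q_{n,p}\le CL^5$. This proves Theorem 2(i), Theorem 3 and the size claim of Theorem 4.

For power we use only $k=\tau$. By Lemma S4(a), it is enough to treat the case $b^*\le4L$.

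**Theorem 2(ii).** By Lemma S2, there is an $\mathcal F$-measurable index $j$ with $b_j^2\ge(2+\varepsilon/2)\log(np)$. Its noise $\zeta_{j,\ell+1}$ is conditionally standard normal. The claim follows from (S5), Lemma S4(b) and $x_\alpha^2\sim2\log(np)$.

**Theorem 4(i).** Here $\|a\|^2\le CsL^2\le\sqrt p$, so $c_0=1+O(p^{-1/2})$. Thus again $\max_j|T_j-T_j^0|\le\eta_p$ w.o.p.

Fix $r'$ with $\varrho(\beta)<r'<\min(r,1)$. We have $\sum_{\mathcal A}b_j^2\ge2\{r-o(1)\}sL$ and $b_j^2\le16L^2$. Hence at least $cs/L$ indices satisfy $b_j^2\ge2r'L$.

Set $\upsilon=\min(4r',1)$ and $x=\lfloor2\upsilon L\rfloor^{1/2}\in\mathcal X$. Define

$$\Delta=\sum_j\big\{\mathbb P(|T_j^0|>x+\eta_p)-\pi(x+\eta_p)\big\}.$$

Every term is nonnegative, and (S3) gives

$$\Delta\ge p^{1-\beta-(\sqrt\upsilon-\sqrt{r'})^2-o(1)}.$$

We claim that $1-\beta-(\sqrt\upsilon-\sqrt{r'})^2>(1-\upsilon)/2$.

- If $r'\le1/4$, this says $r'>\beta-1/2$. It holds because $\varrho(\beta)\ge\beta-1/2$.
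- If $r'>1/4$, it says $r'>(1-\sqrt{1-\beta})^2$. The right side equals $\varrho(\beta)$ when $\beta>3/4$, and is at most $1/4$ otherwise.

Since $\sqrt{p\pi(x)}+L=p^{(1-\upsilon)/2+o(1)}$, we obtain $\Delta\ge p^c\{\sqrt{p\pi(x)}+L\}$. By Lemma S7 and (S4), w.o.p.

$$N_\tau(x)-p\pi(x)\ge\Delta-CL^3\sqrt p\,\pi(x)-C\{L^{3/4}\sqrt{p\pi(x)+\Delta}+L^{3/2}\}\ge\Delta/2.$$

Thus $HC_{n,p}>L$.

**Theorem 4(ii).** Lemma S2 and the Cauchy–Schwarz inequality give $\bar b_4\ge c\|\mu\|^4/(ps)$ and $\bar b_2^2\le C\|\mu\|^4/p^2$. Since $s=o(p)$ and $\bar b_2=o(1)$, (S6) gives, w.o.p.,

$$Q_{n,p}\ge\frac{c\|\mu\|^4}{s\sqrt p}-CL^5\ge cL^8-CL^5>L^6.$$

**Corollary 1.** Deleting increment $\tau$ removes $\delta$ from the data. Coverage therefore follows from the size bound. After deleting increment $k\ne\tau$, the available contrasts are those orthogonal to $\mathbf 1$ and $g_k$. Their smallest variance factor for a change at $\tau$ is $\sigma_{\tau|k}^2$. Apply Theorem 4 and a union bound over $k$. ∎

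### A.4 Proof of Theorem 5

After multiplying the data by $\Sigma^{-1/2}$, we may take $\Sigma=I_p$. We begin with a prior on $K$.

**Lemma S5.** *Let $\emptyset\ne J\subset\{1,\dots,n-1\}$, $\rho<\infty$ and $\varepsilon>0$. Let $P$ be a uniformly distributed projection of rank $(p-n+1+|J|)_+$, and let $Z_k$, $k\in J$, be independent $N(0,I_p)$ vectors, independent of $P$. There are a prior on $K$, under which $\sigma_k=1$ for all $k\in J$, and a Markov kernel with the following property. For $\theta_0=0$, every $\tau\in J$ and every $\|\delta\|\le\rho$, the kernel maps*

$$\Big(P,\ \big(P\{Z_k+\delta\,\mathbb I(k=\tau)\}\big)_{k\in J}\Big)\tag{S7}$$

*to a law within total variation distance $\varepsilon$ of the prior mixture law of $X$.*

*Proof.* Let $Z_0,\dots,Z_{n-1}$ be independent $N(0,I_p)$ vectors. Set $X_1=Z_0$, and specify the increments $Y_i=X_{i+1}-X_i$ by

$$Y_i=Z_i\quad(i\notin J),\qquad Y_k=\delta\,\mathbb I(k=\tau)+Z_k+\sum_{i\notin J}\varphi_{ki}Z_i\quad(k\in J),$$

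where $i$ ranges over $\{1,\dots,n-1\}$. For every $(\varphi_{ki})$, this is a model of the form (1.1)–(1.2). For $k\in J$, each coordinate of $Y_k$ has conditional variance one given the other increments, so $\sigma_k=1$.

Draw the $\varphi_{ki}$ independently from $N(0,t^2)$. Let $P$ project onto the orthogonal complement of $\mathrm{span}(Z_i:i\notin J)$. Given these $Z_i$, the vectors $PY_k$ and $(I-P)Y_k$, $k\in J$, are independent. The former are those in (S7).

The latter are Gaussian on the span, with means of norm at most $\rho$ and covariance at least $t^2\sum_{i\notin J}Z_iZ_i^\top$. As $t\to\infty$, their distance from the centered laws tends to zero, uniformly in $\delta$. By dominated convergence, the same holds after averaging over the $Z_i$.

The kernel draws $X_1$, then draws $(Z_i)_{i\notin J}$ given $P$, and finally draws the $(I-P)Y_k$ from their centered laws. ∎

We now compare (S7), for $J=\{\tau\}$, with a Gaussian shift. Put $\lambda=\sqrt{d/p}$ and $\psi=\lambda\|\vartheta\|$. We may assume $d\ge5$ and $\Psi\le\sqrt d$, since otherwise the bound is trivial.

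Define a law $\mathbb P_0$ for $(P,u,A,B)$ as follows. The projection $P$ is uniform of rank $d$, and $u$ is uniform on the unit sphere of its range. The radii $A\sim\chi_d$ and $B\sim\chi_p$ are independent of each other and of $(P,u)$. Set

$$\frac{d\mathbb P_1}{d\mathbb P_0}=e^{Au^\top\vartheta-\|P\vartheta\|^2/2},\qquad\frac{d\mathbb P_2}{d\mathbb P_0}=e^{\lambda Bu^\top\vartheta-\psi^2/2}.$$

Under $\mathbb P_1$, the pair $(P,Au)$ has the law of $(P,P(\vartheta+Z))$ with $Z\sim N(0,I_p)$, and $B$ is an independent $\chi_p$ variable. Under $\mathbb P_2$, we have $Bu\sim N(\lambda\vartheta,I_p)$, and the law of $(P,A)$ given $Bu$ is free of $\vartheta$.

Since $(1-e^{-x})_+\le|x|$,

$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le\mathbb E_2|(\lambda B-A)u^\top\vartheta|+\tfrac12\mathbb E_2\big|\|P\vartheta\|^2-\psi^2\big|.$$

Split $Bu$ into its components along and orthogonal to $\vartheta$. This gives

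$$\mathbb E_2(u^\top\vartheta)^2\le\|\vartheta\|^2\,\frac{1+\psi^2}{p-3}\le\frac{C\psi^2(1+\psi^2)}d.$$

Next, $\mathbb E_2(A-\sqrt d)^2\le2$ and $\mathbb E_2(B-\sqrt p)^2\le(2p+4\psi^2+\psi^4)/p\le C$. Hence $\mathbb E_2(\lambda B-A)^2\le C$.

Given $u$, the matrix $P-uu^\top$ is a uniform projection of rank $d-1$ in $u^\perp$. Therefore

$$\|P\vartheta\|^2=(u^\top\vartheta)^2+\mathsf b\{\|\vartheta\|^2-(u^\top\vartheta)^2\},\qquad\mathsf b\sim\mathrm{Beta}\Big(\frac{d-1}2,\frac{p-d}2\Big).$$

The mean and variance of this beta law give $\mathbb E|\mathsf b-d/p|\le C\sqrt d/p$. It follows that

$$\mathbb E_2\big|\|P\vartheta\|^2-\psi^2\big|\le\mathbb E_2(u^\top\vartheta)^2+C\psi^2/\sqrt d\le C\psi^2/\sqrt d.$$

Combining these bounds by the Cauchy–Schwarz inequality yields

$$\mathrm{TV}(\mathbb P_1,\mathbb P_2)\le C(1+\psi^2)/\sqrt d.\tag{S8}$$

*From the data to the Gaussian shift.* For any $K$, let $P$ project onto the orthogonal complement of the $n-2$ increments other than the $\tau$th. By the factorization in Section A.2, $U\{P(X_{\tau+1}-X_\tau)\}$ has the law of $u$ under $\mathbb P_1$. Multiply it by an independent $\chi_p$ variable. The result has law $N(\lambda\vartheta,I_p)$, up to the error (S8).

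*From the Gaussian shift to the data.* Given $Bu$, generate $(P,Au)$ as under $\mathbb P_2$, and apply Lemma S5 with $J=\{\tau\}$. Up to the error (S8) plus $\varepsilon$, this produces a mixture of laws of $X$ that all have parameter $\vartheta$.

Each rule in one experiment thus yields a rule in the other whose maximal risk is larger by at most these errors. Let $\varepsilon\to0$. ∎

### A.5 Proof of Theorem 6

In each case it suffices to find mixtures over $\Theta_0$ and $\Theta_1(s,\rho)$ whose total variation distance tends to zero. The second prior may place mass $o(1)$ outside $\Theta_1(s,\rho)$.

**(i)** Take $(1-\gamma)\rho^2=(2-\varepsilon)\log(np)$, and apply Lemma S5 with $|J|=\lceil n/\log n\rceil$. Put $N=|J|p$, so that $\log N\sim\log(np)$. Draw $(\tau,j)$ uniformly from $J\times\{1,\dots,p\}$, and set $\delta=\rho e_j$.

By (S2) and polarization, w.o.p. $P_{jj}=1-\gamma+o(1)$ and $|P_{jj'}|\le CL/\sqrt p$ for all $j\ne j'$. Condition on such a $P$, and write $y_k$ for the vectors in (S7). The likelihood ratio is the average of the $N$ variables

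$$\mathcal L_{kj}=\exp(\rho y_{kj}-\rho^2P_{jj}/2).$$

Let $\mathcal L'_{kj}=\mathcal L_{kj}\,\mathbb I(\mathcal L_{kj}\le N^{1-\varepsilon/4})$. Under alternative $(k,j)$, $\log\mathcal L_{kj}$ is normal with mean $\{1-\varepsilon/2+o(1)\}\log N$ and variance $O(\log N)$. Hence the null expectation $\mathbb E_0\mathcal L'_{kj}$ tends to one uniformly.

Also $\mathbb E_0(\mathcal L'_{kj})^2\le N^{1-\varepsilon/4}$. For distinct pairs, the mixed moment is at most $\exp(C\rho^2L/\sqrt p)=1+o(1)$. So the average of the $\mathcal L'_{kj}$ tends to one in mean square, and the likelihood ratio tends to one in mean.

**(ii)** Choose $r'\in(r,\varrho(\beta))$ and $\varepsilon>0$ with $(1-2\varepsilon)r'>r$. Let the entries of $\lambda\vartheta$ independently equal $\sqrt{2r'L}$ with probability $(1-\varepsilon)p^{-\beta}$, and zero otherwise.

The corresponding Gaussian mixture is obtained from that of Lemma S8 by replacing each observation, with probability $\varepsilon$, by a fresh $N(0,1)$ variable. Its distance from the null therefore tends to zero.

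With probability tending to one, the support size lies in $[(1-2\varepsilon)s,s]$. On this event $\|\vartheta\|\ge\rho$ for large $p$, and $\psi^2\le2sL=o(\sqrt d)$. The second construction in Section A.4 transfers the conclusion to $X$.

**(iii)** Fix any $K$ and $\tau$. Let $c^*$ be the minimizing $c$ in (1.3), and put $\tilde g=g_\tau-c^*\mathbf 1$ and $\theta_0=-c^*\delta$. Then $X=\sigma_\tau\tilde g\mu^\top+K^{1/2}W$. The statistic $\sigma_\tau X^\top K^{-1}\tilde g\sim N(\mu,I_p)$ is sufficient for $\mu$. Moreover,

$$\mu\sim N(0,vI_p)\quad\text{gives the null model with temporal covariance }K+v\sigma_\tau^2\tilde g\tilde g^\top.\tag{S9}$$

We match moments, as in Carpentier and Verzelen (2019). Put $\varpi=s/(2p)$, $a^2=4\rho^2/s=o(1)$ and $v=\varpi a^2$. Let the $\mu_j$ be independent, equal to each of $\pm a$ with probability $\varpi/2$, and zero otherwise. With probability tending to one, the support size lies in $[s/4,s]$, so that $\|\mu\|\ge\rho$.

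Let $f_1$ and $f_0$ be the densities of one coordinate of the sufficient statistic under this prior and under (S9). The two priors are symmetric and have equal variances. Also, $f_1$ is at least half the standard normal density. The Hermite expansion therefore gives

$$\int\frac{(f_1-f_0)^2}{f_1}\le2\sum_{i\ge2}\frac{\{\varpi a^{2i}-(2i-1)!!\,v^i\}^2}{(2i)!}\le C\varpi^2a^8.$$

Since $p\varpi^2a^8=64\rho^8/(ps^2)\to0$, the distance between the product laws tends to zero.

**(iv)** If $s=p$, let $v\to\infty$ in (S9), so that $\mathbb P(\|\mu\|\ge\rho)\to1$. If $p\le n-2$, apply Lemma S5 with $J=\{\tau\}$ and $\delta=\rho e_1$. Then $P=0$, so (S7) does not depend on $\delta$. ∎

### A.6 Some useful lemmas

**Lemma S6** (Laurent and Massart, 2000, Lemma 1). *If $G\sim N(0,\Omega)$ in $\mathbb R^h$, then for $x>0$,*

$$\mathbb P\big\{|\|G\|^2-\mathrm{tr}\,\Omega|>2\|\Omega\|(\sqrt{hx}+x)\big\}\le2e^{-x}.$$

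**Lemma S7.** *Let $\zeta_1,\dots,\zeta_p$ be centered, jointly Gaussian vectors with $\mathrm{Cov}(\zeta_j,\zeta_{j'})=R'_{jj'}I$. Suppose $R'$ is a correlation matrix with $\|R'\|\le\bar\lambda=O(1)$. If $|f_j|\le M$ and $\sum_j\mathrm{Var}f_j(\zeta_j)\le v$, then w.o.p.*

$$\Big|\sum_j\{f_j(\zeta_j)-\mathbb Ef_j(\zeta_j)\}\Big|\le C(L^{3/4}\sqrt v+L^{3/2}M).$$

*Proof.* Theorem 1(i) of Chen, Dafnis and Paouris (2015) gives

$$\mathbb E\prod_jF_j(\zeta_j)\le\prod_j\{\mathbb EF_j(\zeta_j)^{\bar\lambda}\}^{1/\bar\lambda}$$

for nonnegative measurable $F_j$. Take $F_j=e^{t(f_j-\mathbb Ef_j)}$ and apply Bernstein's bound to each factor. For $|t|<3/(2\bar\lambda M)$, the logarithmic moment generating function of the centered sum is at most

$$\frac{\bar\lambda vt^2}{2(1-2\bar\lambda M|t|/3)}.$$

The deviation therefore exceeds $\sqrt{2\bar\lambda vx}+\bar\lambda Mx$ with probability at most $2e^{-x}$. Take $x=L^{3/2}$. ∎

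**Lemma S8** (Ingster, 1997; see Donoho and Jin, 2004). *For $\beta\in(1/2,1)$ and $0<r<\varrho(\beta)$, the total variation distance between $N(0,1)^{\otimes p}$ and $\{(1-p^{-\beta})N(0,1)+p^{-\beta}N(\sqrt{2r\log p},1)\}^{\otimes p}$ tends to zero.*

## References

Allen, G. I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. *J. R. Stat. Soc. B* 74.

Bastian, P., Tieplova, D., Dörnemann, N. and Kutta, T. (2026). Change point detection and localization in high-dimensional time series. arXiv:2608.14344.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

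Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Stat.* 3.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83.

Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. *J. Bus. Econom. Statist.* 39.

Feng, L., Zou, C. and Wang, Z. (2016). Multivariate-sign-based high-dimensional tests for the two-sample location problem. *J. Amer. Statist. Assoc.* 111.

Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. *J. Amer. Statist. Assoc.* 114.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Ingster, Yu. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.* 4.

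Jirak, M. (2015). Uniform change point tests in high dimension. *Ann. Statist.* 43.

Kelly, E. J. (1986). An adaptive detection algorithm. *IEEE Trans. Aerosp. Electron. Syst.* 22.

Kent, J. T. and Tyler, D. E. (1988). Maximum likelihood estimation for the wrapped Cauchy distribution. *J. Appl. Statist.* 15.

Kiefer, N. M. (1980). Estimation of fixed effect models for time series of cross-sections with arbitrary intertemporal covariance. *J. Econometrics* 14.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. arXiv:2305.18987.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

Liu, J., Feng, L., Peng, L. and Wang, Z. (2025). Spatial-sign based high dimensional change point inference. arXiv:2504.19306.

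Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. *IEEE Trans. Aerosp. Electron. Syst.* 10.

Song, F., Wen, M. and Feng, L. (2026). Elliptical regularized Hotelling tests for high-dimensional change-point detection. arXiv:2607.22162.

Tyler, D. E. (1987). A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15.

Wang, G. and Feng, L. (2023). Computationally efficient and data-adaptive changepoint inference in high dimension. *J. R. Stat. Soc. B* 85.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

Wiesel, A. (2012). Geodesic convexity and covariance estimation. *IEEE Trans. Signal Process.* 60.
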